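\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\ret}{ret}

\title{A Short and Tight Analysis of Sequential Greedy\\ for Truck-Multi-Drone Delivery in the En-Route Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the en-route model, drones of equal speed and range make deliveries from a slower truck that drives along a line at constant speed.
Oommen and Luo proved that, with \(k\) drones, Sequential Greedy serves at least a \(1-(k/(k+1))^k\) fraction of the optimum number of deliveries.
We prove this theorem by one pigeonhole count, with no injection lemma and no residual optimization problems.
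We also replace their numerical tight example for \(k=2\) by an explicit family that can be checked by hand.
The family, whose drone speed grows with the number of deliveries, attains the coverage guarantee for every \(k\) and also attains their integer bound on the greedy fleet size.
\end{abstract}

\textbf{Keywords:} truck-drone delivery; approximation algorithms; greedy algorithms

\section{Introduction}
\label{sec:intro}

A delivery truck can act as a moving base for drones, each of which carries one parcel to a customer and catches up with the truck before its battery runs out. Much of the work on such systems, beginning with Murray and Chu~\cite{MC}, asks how to route the truck. In the \emph{en-route model} of Krizanc et al.~\cite{KNOP}, the route is a given line and only the flights are to be chosen. For one drone, they showed that maximizing the number of deliveries is strongly NP-hard and that always taking the flight with the earliest return is a \(\tfrac12\)-approximation. Oommen and Luo~\cite{OL} apply this rule to one drone after another. They call the algorithm \emph{Sequential Greedy} and analyze it for two problems on \(n\) deliveries.
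\begin{itemize}\setlength{\itemsep}{1pt}
\item \textbf{Maximum coverage}: maximize the number of deliveries made by \(k\) drones.
\item \textbf{Minimum fleet size}: make all deliveries with the least possible number \(k^\ast\) of drones.
\end{itemize}
Their main theorem is the coverage guarantee \(1-(k/(k+1))^k\). Its proof has three stages. An injection compares a greedy pass with a single-drone schedule. A second lemma passes to \(k\) schedules by counting shared and missed deliveries separately. That lemma is then applied to the optimum of each residual instance.

Our first contribution is a proof of the same theorem that needs none of these intermediate statements (Theorem~\ref{thm:main}). Consider the deliveries of a fixed optimal solution that remain unserved after a greedy pass. Each optimal drone launches toward at most one of them during each flight of that pass, and at no other time. Counting these launches gives the required recurrence directly.

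Second, we simplify and extend the proof of tightness. In~\cite{OL}, the case \(k=2\) is verified by computing flight times numerically, and \(k\ge3\) is left open. We put all deliveries on one vertical line, so that the order of the greedy choices is evident. With drone speed \(4n^2\), this gives a tight instance for every \(k\) (Theorem~\ref{thm:tight}).

Finally, the same count and the same instances determine the exact worst-case fleet size of Sequential Greedy for every \(n\) and \(k^\ast\), when the speed and range are part of the input (Theorem~\ref{thm:fleet}). The upper bound is that of~\cite{OL}, and the lower bound answers their question of whether its logarithm is necessary.

Several ingredients come from earlier work. Our one geometric fact, inequality~\eqref{eq:mono}, is essentially~\cite[Lem.~2]{KNOP}, and it plays the same role in~\cite[Lem.~1]{OL} as it does here. Bar-Noy, Guha, Naor and Schieber~\cite{BGNS} obtained the same ratio for greedy scheduling on \(k\) identical machines. As we recall their analysis, it already counts the jobs left over after a pass, and its tight example uses nearly equal lengths with staggered deadlines. We claim neither idea as new. Their jobs have fixed lengths, whereas the duration of a flight depends on its launch time, and our proofs invoke no result of~\cite{BGNS,KNOP,OL}.

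\section{Model and Preliminaries}
\label{sec:model}

At time \(s\ge0\) the truck is at \((s,0)\). It carries drones of speed \(v>1\) and range \(R\), all available at time \(0\) and independent of one another. Each of the \(n\) deliveries has a location \(d=(x,y)\) with \(y>0\), and locations may repeat. A \emph{flight} leaves the truck, serves one delivery, and rejoins the truck as early as possible. The drone may then launch again at once. A solution serves each delivery at most once.

\paragraph{Return time.}
For a launch at time \(s\), let \(\ret(s,d)\) be the least \(\tau\) such that
\begin{equation}\label{eq:reach}
\lVert d-(s,0)\rVert+\lVert d-(\tau,0)\rVert\le v(\tau-s).
\end{equation}
We use this definition whether or not the flight is within range. The flight has length \(v(\ret(s,d)-s)\), so \(d\) is \emph{launchable} at time \(s\ge0\) exactly when
\begin{equation}\label{eq:range}
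\ret(s,d)\le s+R/v.
\end{equation}
Replacing \(s\) by \(u\le s\) in~\eqref{eq:reach} adds at most \(s-u\) to the left side and adds \(v(s-u)\) to the right side. Hence
\begin{equation}\label{eq:mono}
\ret(u,d)\le\ret(s,d)\qquad\text{for }u\le s.
\end{equation}

\paragraph{Feasibility windows.}
The following explicit form of~\eqref{eq:range} is needed only for the tight instances. Inequality~\eqref{eq:reach} also remains true when \(\tau\) increases. Thus~\eqref{eq:range} says that \(d\) lies in the closed ellipse with foci \((s,0)\) and \((s+R/v,0)\) and semi-axes \(R/2\) and \(m_v=\frac{R}{2v}\sqrt{v^2-1}\). Solving for \(s\) gives the window of~\cite{KNOP,OL}:
\begin{equation}\label{eq:window}
\Bigl|\,s-x+\frac{R}{2v}\Bigr|\le\frac R2\sqrt{1-\frac{y^2}{m_v^2}}.
\end{equation}
As in~\cite{OL}, every delivery is assumed to be launchable at some time \(s\ge0\).

\section{Problem I: Maximum Coverage with a Fixed Fleet}
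\label{sec:coverage}

\paragraph{Sequential Greedy.}
The algorithm works in passes, and pass \(t\) schedules drone \(t\) from time \(0\) onward. A delivery is \emph{pending} if no flight chosen so far, in this pass or an earlier one, serves it. Whenever drone \(t\) is on the truck and some pending delivery is launchable, the drone leaves immediately for such a delivery with the least return time. Ties are broken arbitrarily. At all other times it rides the truck. Let \(T_t\) be the set of deliveries served in the first \(t\) passes, with \(T_0=\emptyset\). With \(k\) drones, the algorithm serves \(T_k\).

We say that a flight with launch time \(u\) and return time \(u'\) is \emph{in progress} during \([u,u')\).

\begin{theorem}[Coverage guarantee~{\cite[Thm.~2]{OL}}]
\label{thm:main}
Let \(m\) be the maximum number of deliveries that \(k\ge1\) drones can serve, and put \(\Delta_t=m-|T_t|\). Then \(\Delta_t\le\frac{k}{k+1}\Delta_{t-1}\) for every \(t\ge1\). In particular,
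\[
|T_k|\ge\left(1-\Bigl(\frac{k}{k+1}\Bigr)^{k}\right)m.
\]
\end{theorem}

\begin{proof}
Fix \(t\) and an optimal solution, and call a flight of that solution \emph{missed} if its delivery is not in \(T_t\). At least \(\Delta_t\) flights are missed, and their deliveries are pending throughout pass \(t\). Greedy drone \(t\) never idles while a pending delivery is launchable, so every missed flight launches while one of its flights is in progress.

No optimal drone launches two missed flights during the same flight \([u,u')\) of drone \(t\). If it launched toward \(d\) at time \(s\) and launched again at time \(s'\), with \(u\le s<s'<u'\), then
\[
\ret(u,d)\le\ret(s,d)\le s'<u'\le u+R/v.
\]
So \(d\) would be launchable at \(u\) with a return before \(u'\), contrary to the greedy choice.

There are \(k\) optimal drones, and drone \(t\) makes \(\Delta_{t-1}-\Delta_t\) flights. Therefore
\[
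\Delta_t\le k(\Delta_{t-1}-\Delta_t),
\]
which is the stated recurrence. Iterating it from \(\Delta_0=m\) gives the bound on \(|T_k|\).
\end{proof}

\begin{remark}
The proof in~\cite{OL} bounds the optimum over the deliveries pending \emph{before} pass \(t\). Some of these are served in that pass and need their own count. Above, only deliveries pending \emph{after} the pass are counted, and \(k+1\) appears on collecting the terms in \(\Delta_t\). The ratio equals \(\tfrac12\) for \(k=1\) and tends to \(1-e^{-1}\) as \(k\to\infty\).
\end{remark}

\paragraph{Tightness Discussion.}
For integers \(n\ge k\ge1\), define
\begin{equation}\label{eq:r}
r_0=n,\qquad r_t=\Bigl\lfloor\frac{k\,r_{t-1}}{k+1}\Bigr\rfloor\quad(t\ge1).
\end{equation}
In the instances below, every flight lasts almost exactly \(k\), and the greedy rule always prefers the least urgent delivery.

\begin{theorem}[Tight instances]
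\label{thm:tight}
For all \(n\ge k\ge1\) there is an instance with \(n\) deliveries, speed \(v=4n^2\) and range \(R=kv\) such that
\begin{enumerate}\setlength{\itemsep}{1pt}
\item[\textup{(a)}] \(k\) drones can serve all deliveries, and fewer drones cannot;
\item[\textup{(b)}] for every \(t\), exactly \(r_t\) deliveries are pending after \(t\) passes of Sequential Greedy.
\end{enumerate}
For \(n=(k+1)^k\), the guarantee of Theorem~\ref{thm:main} holds with equality.
\end{theorem}

\begin{proof}
For \(j=1,\dots,n\), let
\[
d_j=\Bigl(\frac k2,\;y_j\Bigr),\qquad y_j=m_v\sqrt{1-\frac{(2j-1)^2}{R^2}}.
\]
By~\eqref{eq:window}, \(d_j\) is launchable exactly at the times in \([0,j-\frac12]\). A feasible flight to \(d_j\) lasts at most \(R/v=k\) and at least
\[
\frac{2y_j}{v}
=k\sqrt{\Bigl(1-\frac1{v^2}\Bigr)\Bigl(1-\frac{(2j-1)^2}{R^2}\Bigr)}
\ge k\Bigl(1-\frac1{v^2}-\frac{4n^2}{R^2}\Bigr)
\ge k-\frac{5n^2}{v^2}
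>k-\frac1{2n}.
\]

For (a), let drone \(j\bmod k\) launch toward \(d_j\) at time \(j-1\). This is feasible because no flight lasts longer than \(k\). On the other hand, \(d_1,\dots,d_k\) must all be launched in \([0,k-\frac12]\), and each flight lasts longer than \(k-\frac12\). They therefore need \(k\) different drones.

For (b), note that both distances in~\eqref{eq:reach} strictly decrease as \(j\) grows, and hence so does \(\ret(s,d_j)\). The pending delivery of largest index thus has both the earliest return and the latest deadline. A pass that starts with \(d_1,\dots,d_q\) pending serves \(d_q,d_{q-1},\dots\) without pause, and stops when the next one has expired or none is left. After \(i<q\) flights, the time lies in \((ik-\frac12,\,ik]\). So \(d_{q-i}\) is launchable exactly when \(ik<q-i\), that is, when \(i<q/(k+1)\). The pass makes \(\lceil q/(k+1)\rceil\) flights and leaves the first \(\lfloor kq/(k+1)\rfloor\) deliveries pending. Induction on \(t\) gives (b).

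If \(n=(k+1)^k\), then \(r_t=k^t(k+1)^{k-t}\) for \(t\le k\). The first \(k\) passes serve \((k+1)^k-k^k\) deliveries, while the optimum serves all \((k+1)^k\).
\end{proof}

For \(k=2\) and \(n=9\), the first pass serves \(d_9,d_8,d_7\) and the second serves \(d_6,d_5\). This recovers the ratio \(5/9\) of~\cite{OL}.

\section{Problem II: Minimum Fleet Size}
\label{sec:fleet}

To serve every delivery, Sequential Greedy continues making passes until nothing is pending. Following~\cite{OL}, let \(\Gamma_k(n)\) be the least \(t\) for which \(r_t=0\) in~\eqref{eq:r}. The upper bounds in the next theorem are those of~\cite[Thm.~5]{OL}. That paper attains \(\Gamma_k(n)\) for \(n=5\) and \(k=2\).

\begin{theorem}[Exact worst-case fleet size]
\label{thm:fleet}
Let \(n\ge k\ge1\). Over all instances with \(n\) deliveries and \(k^\ast=k\), with arbitrary speed and range, the maximum number of drones used by Sequential Greedy is exactly \(\Gamma_k(n)\). Moreover,
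\[
k\ln\Bigl(1+\frac nk\Bigr)\le\Gamma_k(n)\le\Bigl\lceil(k+1)\ln\frac nk\Bigr\rceil+k,
\]
so the worst-case approximation ratio is \(\Theta(1+\log(n/k^\ast))\).
\end{theorem}

\begin{proof}
In Theorem~\ref{thm:main} we now have \(m=n\), so \(\Delta_t\) is the number of deliveries pending after \(t\) passes. It is an integer, and induction gives \(\Delta_t\le r_t\). Hence \(\Gamma_k(n)\) passes suffice. The instance of Theorem~\ref{thm:tight} has \(k^\ast=k\) and needs all of them.

Since \(r_t\le ne^{-t/(k+1)}\), we have \(r_t\le k\) for \(t=\lceil(k+1)\ln(n/k)\rceil\). The sequence decreases strictly until it reaches \(0\), which gives the upper estimate. For the lower estimate, the rounding in~\eqref{eq:r} loses at most \(k/(k+1)\), so
\[
r_t+k\ge\frac{k}{k+1}(r_{t-1}+k)\ge e^{-1/k}(r_{t-1}+k).
\]
Iterating up to \(t=\Gamma_k(n)\) yields \(k\ge(n+k)e^{-\Gamma_k(n)/k}\), as required.
\end{proof}

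\section{Conclusion and Open Problems}
\label{sec:conclusion}

Both guarantees for Sequential Greedy follow from the inequality \(\Delta_t\le k(\Delta_{t-1}-\Delta_t)\), which counts missed launches during the flights of one greedy drone. When speed and range are part of the input, deliveries on a single vertical line show that neither guarantee can be improved.

Our tight instances use drone speed \(4n^2\). We leave open whether the coverage ratio for all \(k\), or the logarithmic fleet-size ratio, is tight when the speed is a fixed constant.

\end{document}
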